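# The Price of Adaptive Sparsification in Asynchronous Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study an asynchronous proximal algorithm in which workers send only some coordinates of their local updates. With uniformly sampled coordinates, this algorithm accepts the usual stepsize $1/L$. To save communications, however, one wants to favor some coordinates, such as the support of the iterate, and explore the others with a small probability $p$.

We show that the stepsize that can be guaranteed for such rules is $\sqrt p/L$, up to logarithmic factors. Below this order, every adaptive rule converges, whatever the conditioning and even with delays exponential in $p^{-1/2}$. Above it, some rule never converges, with only two synchronous workers. Moreover, for $\ell_1$-regularized problems, no stepsize independent of $p$ is safe for the support rule itself: halving the initial error can take a time exponential in the dimension.

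## 1 Introduction

**Sparse communications with adaptive masks.** We consider $M$ workers and a master solving

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\qquad f=\sum_{i=1}^M\pi_if_i, \tag{1}$$

where the weights $\pi_i>0$ sum to one and only worker $i$ has access to $f_i$. In the algorithm SPY of Grishchenko, Iutzeler, Malick and Amini [1], each worker transmits its gradient step on a subset of coordinates called a *mask*. For uniform masks, the stepsize depends neither on the delays nor on the sampling probability $p$. But the rate degrades in proportion to $p$, which cancels the saving.

When $r=\lambda\|\cdot\|_1$, the natural remedy is the **support rule**: send every coordinate in the support of the received point, and each other coordinate independently with probability $p$. In [1], this rule is analyzed only after damping the updates on the support by the factor $p$. The journal version [2] reports large practical gains without damping, warns that convergence may fail, and adds an outer proximal loop. This leaves a basic question: for which stepsizes does the plain algorithm tolerate adaptive masks?

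**Contributions.** We first prove convergence for every rule that includes each coordinate with conditional probability at least $p$. The condition is

$$\gamma L\ \le\ c\,\Big(\tfrac1p+\min\{d,\log_2^2(2D)\}\Big)^{-1/2},$$

where $D\le\infty$ bounds the length of an epoch and $c$ depends only on the smallest weight. The delays may depend on the masks already drawn. The stepsize is of order $\sqrt p/L$ when $D\le\exp(p^{-1/2})$, and also for unbounded delays when $pd=O(1)$.

Secondly, we show that the exponent $1/2$ is optimal. For $\gamma L\ge\sqrt p\log^5(1/p)$, convergence can fail for every realization of the masks.

Thirdly, we show that the support rule itself is affected. For any fixed stepsize and all small $p$, it can stall for $e^{\Omega(d)}$ iterations, although the conditioning and the delays do not depend on $d$.

**Outline.** Section 2 discusses earlier work. Section 3 presents the algorithm, its convergence and its identification property. Section 4 proves that the stepsize is optimal, and Section 5 treats the support rule.

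## 2 Related literature

**On adaptive sparsification.** SPY sparsifies the delay-tolerant method of [3]. The closest result to ours is [2, Theorem 3.1]. It allows nonuniform i.i.d. masks if $p_{\min}/p_{\max}\ge(1-\gamma\mu)^2$. When $p_{\max}=1$ and $p_{\min}=p$, this requires a condition number at most $(1+\sqrt p)/(1-\sqrt p)$. Error feedback [7] handles adaptive compression of gradient differences in synchronous rounds, with a stepsize of order $p/L$.

**On asynchronous coordinate methods.** The delay-free stepsize of [4] relies on uniform blocks that are independent of the delays. The analyses [6, 16] allow other selection rules but use delay-dependent stepsizes. Cheung and Cole [5] obtain a sufficient stepsize involving the square root of the imbalance between update frequencies, through a dyadic decomposition. They consider a single function in shared memory with bounded overlap. Here each coordinate mixes gradients of different functions taken at different times, and we also show that the square root is necessary.

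**On the techniques.** Our convergence proof uses a standard contraction argument for asynchronous averaging [9] and the Rademacher–Menshov argument for square variation [10]. The synchronous Lyapunov function is in the spirit of [7, 8].

The first counterexample uses smooth convex interpolation [11], as do the cycles of [12], applied to a multiscale curve inspired by [15]. The fact that successive partial minimizations can rotate a point with little loss underlies the examples of [13, 14].

## 3 Distributed algorithm with adaptive sparsification

### 3.1 Algorithm and notation

Worker $i$ stores a vector $x_i^k$, whose coordinates we call its *entries*. The master's iterate is

$$x^k=\operatorname{prox}_{\gamma r}(\bar x^k),\qquad \bar x^k=\sum_i\pi_ix_i^k .$$

At time $0$, every worker receives $x^0$ and a mask. At each time $k\ge1$, one or several workers *deliver*. If worker $i$ delivers and had received $x^t$ and $\mathbf S_i^t$, then

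$$x^k_{i[j]}=\big(x^t-\gamma\nabla f_i(x^t)\big)_{[j]}\quad\text{for }j\in\mathbf S_i^t. \tag{2}$$

All other entries are unchanged. The workers that delivered then receive $x^k$ and new masks.

This is SPY, with simultaneous deliveries allowed. A time at which all workers deliver is called a *round*, and the algorithm is *synchronous* if every time is a round.

Epochs are defined as in [1]. We set $k_0=0$, and $k_{m+1}$ is the first time by which every worker has delivered a message computed from some $x^t$ with $t\ge k_m$. Let $D\le\infty$ be a deterministic bound on $k_{m+1}-k_m$, and set

$$\underline\pi=\min_i\pi_i,\qquad Q^k=\sum_i\pi_i\|x^k-\gamma\nabla f_i(x^k)-x_i^k\|^2,\qquad \Delta_0=F(x^0)-F^\star+Q^0/\gamma .$$

### 3.2 Convergence analysis

**Assumption 1 (On the problem).** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $r(x)=\sum_jr_j(x_{[j]})$ with each $r_j$ proper, convex and lower semicontinuous.*

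Let $\mathcal F^k$ be the history up to the computation of $x^k$, before the masks of time $k$ are drawn.

**Assumption 2 (On the masks).** *Every worker delivers infinitely often. Whenever a mask is drawn, $\mathbb P[j\in\mathbf S_i^k\mid\mathcal F^k]\ge p>0$ for all $j$.*

**Theorem 1 (Convergence for all adaptive rules).** *Let Assumptions 1 and 2 hold, and let $\Lambda=\min\{d,\log_2^2(2D)\}$. There are $c\in(0,1]$ and $C$, depending only on $\underline\pi$, such that if $\gamma L\le c\,(1/p+\Lambda)^{-1/2}$, then $x^k\to x^\star$ almost surely and*

$$\sum_{m\ge0}\mathbb E\big[F(x^{k_m})-F^\star\big]\le\frac{C\,\Delta_0}{p\,\gamma\mu}.$$

The proof follows each coordinate on its own clock. For a scalar or vector sequence $v$ and a time interval $I$, define the square variation

$$V(v;I)=\sup_{l_0<l_1<\cdots\text{ in }I}\Big(\sum_a\|v^{l_{a+1}}-v^{l_a}\|^2\Big)^{1/2}.$$

This is a seminorm in $v$. Over adjacent intervals, $V$ is subadditive and $V^2$ is superadditive.

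**Lemma 2.** *If $I$ has at most $D$ steps and $v$ takes values in $\mathbb R^d$, then $\sum_jV(v_{[j]};I)^2\le2\Lambda\,V(v;I)^2$.*

*Proof.* The bound with $d$ is immediate. For finite $D$, there are $h\le\log_2(2D)$ dyadic lengths, and each subinterval is a union of at most two dyadic intervals of each length. So $V(v_{[j]};I)^2$ is at most $2h$ times the sum of the squared increments of $v_{[j]}$ over all dyadic intervals. After summing over $j$, each length contributes at most $V(v;I)^2$. □

*Proof of Theorem 1.* Throughout, $C$ depends only on $\underline\pi$; note that $M\le1/\underline\pi$. Fix a deterministic horizon $K$, and call $E_m=[k_m,k_{m+1}]\cap[0,K]$ the *cells*.

**Notation for one coordinate.** Fix $j$ and drop it from the notation. Let $u_i^k=\partial_jf_i(x^k)$ and $\bar u=\sum_i\pi_iu_i$. Represent the initial entries by a time $-1$, with $x^{-1}=x^0$ and $u_i^{-1}=(x^0-x_i^0)/\gamma$.

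Let the *stamp* $\sigma_i(k)$ be the time of the point from which the current entry of worker $i$ was computed, with $\sigma_i(-1)=\sigma_i(0)=-1$. For $k\ge0$,

$$\bar x^k=x^k+\gamma\xi^k=\sum_i\pi_i\big(x^{\sigma_i(k)}-\gamma u_i^{\sigma_i(k)}\big),\qquad \xi^k\in\partial r(x^k). \tag{3}$$

Put $\underline\sigma=\min_i\sigma_i$. Define $t_{-1}=-1$, $t_0=0$, and $t_{n+1}=\min\{k:\underline\sigma(k)\ge t_n\}$ for $n\ge0$. These times are almost surely finite by Assumption 2.

For $t_n\le K$, let $I_n=[t_n,t_{n+1}\wedge K]$. Stamps used during $I_n$ lie in $I_{n-1}\cup I_n$. Since $t_n\ge k_m$ implies $t_{n+1}\ge k_{m+1}$, each cell shares a step with at most two intervals $I_n$.

Let $\mathcal M_n$ index the cells sharing a step with $I_n$. For $n\ge0$, define

$$X_n=V(x;I_n),\qquad s_n=\gamma\max_{k\in I_n}|\xi^k+\bar u^{t_n}|,$$

$$e_n=\gamma\sum_i\pi_i\bigg[\sum_{m:\ t_n<k_m<t_{n+1}\wedge K}|u_i^{k_m}-u_i^{k_{m-1}}|+2\Big(\sum_{m\in\mathcal M_n}V(u_i;E_m)^2\Big)^{1/2}\bigg].$$

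Set also $e_{-1}=\gamma\sum_i\pi_i|u_i^0-u_i^{-1}|$ and $\bar e_n=e_{n-1}+e_n$ for $n\ge0$. Undefined terms are zero, and $\|X\|,\|s\|,\|e\|$ denote $\ell_2$ norms in $n$.

An increment within $I_n$ splits into two end pieces and a run of whole cells. Hence $\gamma\sum_i\pi_iV(u_i;I_n)\le e_n$, and (3) gives

$$\Big|x^k-\sum_i\pi_ix^{\sigma_i(k)}+\gamma(\xi^k+\bar u^{t_n})\Big|\le\bar e_n\qquad(k\in I_n). \tag{4}$$

**Step 1: residuals control the motion.** We show that

$$\|X\|\le C(\|s\|+\|e\|). \tag{5}$$

Let $\omega(k)$ be the oscillation of $x$ on $[\underline\sigma(k),k]$. Take $t_n\le k<t_{n+1}$ with $k\le K$, and write $k'=\underline\sigma(k)=\sigma_l(k)\in[t_{n-1},t_n)$. By (4), each $x^t$ with $t\in[k',k]$ is within $\beta_n=s_n+\bar e_n+s_{n-1}+\bar e_{n-1}$ of $\sum_i\pi_ix^{\sigma_i(t)}$.

A worker has only one message in progress. So on $[k',k]$, the stamp of worker $l$ is either $k''=\sigma_l(k')$ or $k'$. Let $w$ and $w'$ be the maxima of $x-x^{k''}$ on $[\underline\sigma(k'),k']$ and on $[k',k]$. Then $x^{k'}-x^{k''}\le(1-\underline\pi)w+\beta_n$, and therefore

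$$w'\le\pi_l\big((1-\underline\pi)w+\beta_n\big)+(1-\pi_l)\max(w,w')+\beta_n .$$

Whichever term attains the maximum, $w'\le(1-\underline\pi^2)w+2\beta_n/\underline\pi$. Adding the same bound for $-x$ gives

$$\omega(k)\le(1-\underline\pi^2)\,\omega(k')+4\beta_n/\underline\pi .$$

Thus the maxima $\Omega_n$ of $\omega$ over these $k$ satisfy $\|\Omega\|\le C(\|s\|+\|e\|)$. The oscillation $W_n$ of $x$ on $I_n$ is at most $\Omega_n+\Omega_{n+1}$.

During $I_n$, each worker uses at most two stamps older than $t_n$. Stamps are nondecreasing, so

$$V(x\circ\sigma_i;I_n)\le X_n+2(W_{n-1}+W_n).$$

Some worker has a stamp older than $t_n$ until time $t_{n+1}-1$. It uses at most three stamps, so for this worker the term $X_n$ can be dropped. By (3) and nonexpansiveness of the proximity operator,

$$X_n\le(1-\underline\pi)X_n+2(W_{n-1}+W_n)+\bar e_n .$$

This proves (5).

**Step 2: descent.** Let $a_n$ and $b_n$ be the minimum and maximum of $x$ on $I_n$, and let $y_n$ be its last value there. Define

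$$G_n(v)=\gamma\int_{y_n}^{b_n}(r'+v)_++\gamma\int_{a_n}^{y_n}(r'+v)_-\ \ge0 .$$

Then $G_{-1}=0$, and $G_n$ is $\gamma X_n$-Lipschitz. With $v=\bar u^{t_n}$ and $\varphi(y)=\gamma(r(y)+vy)$, we have the identity

$$\varphi(y_n)-\varphi(y_{n-1})+G_n(v)-G_{n-1}(v)=\int_{b_{n-1}}^{b_n}(\varphi')_++\int_{a_n}^{a_{n-1}}(\varphi')_- . \tag{6}$$

Choose $k\in I_n$ maximizing $\bar x^k$. It maximizes both $x^k$ and $\xi^k$, which are nondecreasing functions of $\bar x^k$. Let $s^+=\gamma(\xi^k+v)_+$.

- If $s^+>\bar e_n$, then (4) forces $b_n\le b_{n-1}-(s^+-\bar e_n)$. As $\varphi'\ge s^+$ to the right of $b_n$, the first integral is at most $-s^+(s^+-\bar e_n)$.
- If $s^+\le\bar e_n$, then $\varphi'\le\bar e_n$ to the left of $b_n$, and the first integral is at most $\bar e_nX_n$.

In both cases it is at most $-\frac12(s^+)^2+\frac12\bar e_n^2+\bar e_nX_n$. The second integral is symmetric, so (6) is at most $-\frac12s_n^2+\bar e_n^2+2\bar e_nX_n$.

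We now make two replacements, each costing at most $e_nX_n$. First, replace $G_n(\bar u^{t_n})$ by $G_n(\bar u^{t_{n+1}})$ on all intervals but the last, so that these terms telescope. Second, in $\gamma v(y_n-y_{n-1})$, replace $v$ by $\bar u^{k_m}$ on the steps lying in $E_m$; the cost follows from summation by parts.

Writing $\delta_mx$ for the increment across $E_m$ and summing over $n$, we get

$$\gamma\Big[r(x^K)-r(x^0)+\sum_m\bar u^{k_m}\delta_mx\Big]\le-\tfrac12\|s\|^2+4\|e\|^2+6\|e\|\|X\|. \tag{7}$$

Now restore the coordinates. Let $\mathsf X^2=\mathbb E\sum_j\|X\|^2$, and define $\mathsf s$ and $\mathsf e$ likewise. These are finite because $K$ is fixed. Since a cell shares steps with at most two intervals of each coordinate, the vector iterates satisfy

$$\mathbb E\sum_mV(x;E_m)^2\le2\mathsf X^2. \tag{8}$$

Summing (7) over $j$ and using the smoothness of $f$ across each cell gives

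$$\tfrac12\mathsf s^2\le\gamma\big(F(x^0)-F^\star\big)+4\mathsf e^2+6\mathsf e\mathsf X+\gamma L\mathsf X^2. \tag{9}$$

**Step 3: exploration controls the errors.** Fix $j$ again. For $t_n\le k_m<t_{n+1}$, let $B_m$ count the indices $m'>m$ with $k_{m'}<t_{n+1}$. If $B_m\ge b$, then for some worker the first $b$ masks drawn from time $k_m$ on all miss $j$. Hence $\mathbb P[B_m\ge b\mid\mathcal F^{k_m}]\le M(1-p)^b$.

For fixed $n$ the integers $B_m$ are distinct. So the weights $w_m=(1+pB_m)^2$ satisfy

$$\mathbb E[w_m\mid\mathcal F^{k_m}]\le5M,\qquad\sum_{m:\ t_n\le k_m<t_{n+1}}\frac1{w_m}\le\frac2p. \tag{10}$$

Apply the Cauchy–Schwarz inequality with these weights to the first sum in $e_n$. Its $m$-th term is $\mathcal F^{k_m}$-measurable, so

$$\mathbb E\sum_{n\ge0}e_n^2\le C\gamma^2\sum_i\pi_i\,\mathbb E\sum_m\Big[\tfrac1p|\delta_mu_i|^2+V(u_i;E_m)^2\Big].$$

Sum over $j$, and use Lemma 2, smoothness and (8). Since $\sum_je_{-1}^2\le Q^0$,

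$$\mathsf e^2\le Q^0+C\gamma^2L^2(1/p+\Lambda)\mathsf X^2\le Q^0+Cc^2\mathsf X^2. \tag{11}$$

**Step 4: conclusion.** Inequalities (5), (9) and (11) give $\mathsf X^2\le C(\gamma\Delta_0+\sqrt{Q^0}\,\mathsf X+c\,\mathsf X^2)$. For $c$ small, it follows that

$$\mathsf X^2+\mathsf s^2+\mathsf e^2\le C\gamma\Delta_0,\quad\text{uniformly in }K.$$

For $k_m\in I_n$ we have $\gamma|\xi^{k_m}+\bar u^{k_m}|\le s_n+e_n$. Jensen's inequality gives $\mathbb E[1/w_m\mid\mathcal F^{k_m}]\ge1/(5M)$. By (10),

$$\gamma^2\,\mathbb E\sum_{k_m\le K}\|\nabla f(x^{k_m})+\xi^{k_m}\|^2\le\frac Cp(\mathsf s^2+\mathsf e^2).$$

By strong convexity, each squared norm is at least $2\mu(F(x^{k_m})-F^\star)$. Letting $K\to\infty$ proves the bound, and thus $x^{k_m}\to x^\star$ almost surely. By (8), the motion within an epoch also tends to zero almost surely. □

### 3.3 Synchronous rate and identification

Without delays, the constants are explicit and independent of the number of workers.

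**Proposition 3.** *Under Assumptions 1 and 2, the synchronous algorithm with $\gamma L\le\sqrt p/2$ satisfies $\mathbb E[F(x^k)-F^\star]\le(1-p\gamma\mu/3)^k\Delta_0$.*

*Proof.* Write $x,x^+$ for $x^k,x^{k+1}$, and let $a_i=x_i^{k+1}+\gamma\nabla f_i(x)$. The point $x^+$ minimizes the $2$-strongly convex function

$$y\mapsto2\gamma\big(r(y)+\langle\nabla f(x),y\rangle\big)+\sum_i\pi_i\|y-a_i\|^2 .$$

Comparing with $y=x$ and using smoothness,

$$2\gamma F(x^+)+(1-\gamma L)\|x^+-x\|^2+\sum_i\pi_i\|x^+-a_i\|^2\le2\gamma F(x)+\sum_i\pi_i\|x-a_i\|^2 .$$

The sum on the right has conditional expectation at most $(1-p)Q^k$. By Young's inequality, the sum on the left is at least $(1-p/2)Q^{k+1}-(2/p)\gamma^2L^2\|x^+-x\|^2$.

Therefore $\Psi^k=2\gamma(F(x^k)-F^\star)+(1-p/2)Q^k$ decreases by at least $pQ^k/2$ in conditional expectation. Finally, $Q^k\ge\gamma^2\|\nabla f(x^k)+\xi^k\|^2\ge2\mu\gamma^2(F(x^k)-F^\star)$, so $\Psi^k\le3Q^k/(2\gamma\mu)$. □

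**Corollary 4 (Identification).** *In Theorem 1, take $r=\lambda\|\cdot\|_1$ and the support rule. Suppose that $|\partial_jf(x^\star)|<\lambda$ outside $\operatorname{supp}(x^\star)$. Almost surely, $\operatorname{supp}(x^k)=\operatorname{supp}(x^\star)$ for large $k$, and $\|x^k-x^\star\|=O((1-\gamma\mu)^m)$ for $k\ge k_m$.*

*Proof.* All stamps tend to infinity, so $\bar x^k\to x^\star-\gamma\nabla f(x^\star)$, and soft thresholding identifies the support. From then on every mask contains this support, and the algorithm is the unsparsified one for the restricted problem. Its gradient steps are $(1-\gamma\mu)$-contractions, while averaging and thresholding are nonexpansive. The largest error thus contracts by this factor from one epoch to the next, as in [3]. □

For a solution with $s$ nonzero coordinates, take $p=s/d$ and $\gamma L\asymp\sqrt p$. Messages eventually have expected size $O(s)$, and the asymptotic rate improves on the guarantee of [1] by a factor of order $\sqrt{d/s}$, with a single loop. The gain comes after identification: the global bound of Theorem 1 still involves the product $p\gamma$.

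## 4 Optimality of the stepsize

**Theorem 5 (Failure above $\sqrt p$).** *Let $p$ be small enough and $\sqrt p\log^5(1/p)\le\gamma L\le2$. There is a problem satisfying Assumption 1, with two workers of equal weight and*

$$r=0,\qquad d=O\big(p^{-1}\log(1/p)\big),\qquad L/\mu=O\big(\log^2(1/p)\big),$$

*and there are masks satisfying Assumption 2 and a starting point, for which no realization of the synchronous algorithm converges.*

We first build a loop along which successive partial minimizations lose very little, so that one small uphill move closes it. Points are written $x=(y,z)\in\mathbb R^{6\ell}\times\mathbb R$. Set

$$N=6\cdot2^\ell,\qquad\alpha=10^{-3},\qquad A=\sqrt{2\ell},\qquad\nu=\frac{\alpha}{4A^2},\qquad\varrho=\frac{\alpha}{12A}.$$

**Lemma 6.** *Let $0<\eta\le N/4$ and $\zeta=\alpha N/\eta$. There are a $\nu$-strongly convex and $(9/\nu+\nu)$-smooth function $f$, points $P^n=(y^n,z^n)$ and coordinate sets $S_n$, indexed by $n\in\mathbb Z/N\mathbb Z$, such that:*

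1. *$z^n=0$ for $0\le n<N/2$, and $z^n=\zeta$ otherwise.*
2. *$y^n-y^{n-1}$ is supported in $S_n$ and has norm at most $A$. Moreover, $\|y^n\|=O(N)$ and $\|y^{N/2-1}-y^0\|\ge N/6$.*
3. *The sets $S_n$ cover all coordinates, and only $S_0$ contains $z$.*
4. *$\nabla f(P^n)$ vanishes on $S_n$, and $\partial_zf(P^{N/2-1})=\eta$.*
5. *$\nabla f(x)-\nu x$ has norm $O(N)$ everywhere and is constant on each closed ball $B(P^n,\varrho)$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_5$ be the canonical basis of $\mathbb R^6$, extended by $\mathbf e_{l+6}=-\mathbf e_l$. Define $12$-periodic curves by linear interpolation of

$$G(l)=\mathbf e_l,\qquad Y(l)=\mathbf e_{l-1}+\mathbf e_l+\mathbf e_{l+1}.$$

On $[l,l+1]$, the curve $G$ vanishes on the coordinates along which $Y$ moves. The quantity $\langle G(t),Y(t)-Y(s)\rangle$ is always nonnegative. It is at least $1$ if $s$ and $t$ are at circular distance at least $3$, or are integers at distance at least $2$.

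Concatenate the scales $h=0,\dots,\ell-1$:

$$g^n=\big(2^hG(n/2^h)\big)_h,\qquad y^n=\big(2^hY((n+1)/2^h)\big)_h .$$

Both sequences are $N$-periodic and $A$-Lipschitz. Let $S_n$ be the zero set of $g^n$, with $z$ added when $n=0$. Items 2 and 3 follow, the lower bound $N/6$ coming from the first coordinate of the largest scale.

Let $\Delta$ be the circular distance between $m$ and $n$. If $m\notin\{n,n-1,n-2\}$, the distance $\Delta'$ between $m+1$ and $n$ is at least $\max(2,2\Delta/3)$. Use the scale $h=0$ if $\Delta'\le6$, and otherwise a scale with $3\cdot2^h\le\Delta'\le6\cdot2^h$. This gives

$$\langle g^n,y^n-y^m\rangle\ge\Delta'^2/36\ge\Delta^2/81. \tag{12}$$

For the three remaining values of $m$, the left side is nonnegative.

Let $q^n$ be $0$ at $n=0,1$, be $\eta$ at $n=N/2-1,N/2,N/2+1$, and be linear in between. It is $4\eta/N$-Lipschitz. Put $v^n=\eta z^n-\alpha n$ for $0\le n<N$, and

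$$\mathcal D_{mn}=v^m-v^n-q^n(z^m-z^n)+\langle g^n,y^n-y^m\rangle .$$

For fixed $n$, the step from $l-1$ to $l$ changes $v^l-q^nz^l$ by $-\alpha$. At $l=0$ and $l=N/2$ there is an extra term $\pm(q^l-q^n)\zeta$. Summing along the shorter arc gives $|v^m-v^n-q^n(z^m-z^n)|\le9\alpha\Delta$.

For $m\in\{n-1,n-2\}$ the extra terms vanish, and this expression equals $+\alpha\Delta$. With (12), we get $\mathcal D_{mn}\ge\alpha\Delta^2/2$ in all cases.

Let $\mathbf s^n=(g^n-\nu y^n,q^n)$, so that $\|\mathbf s^m-\mathbf s^n\|\le3A\Delta$. With $\beta=9/\nu$, define

$$\psi_n(u)=v^n-\tfrac\nu2\|y^n\|^2+\langle\mathbf s^n,u-P^n\rangle+\frac{\|\mathbf s^n\|^2}{2\beta},$$

$$f(x)=\tfrac\nu2\|x\|^2+\min_u\Big\{\max_n\psi_n(u)+\tfrac\beta2\|u-x\|^2\Big\}.$$

The second term is a Moreau envelope. It is convex and $\beta$-smooth, with gradient in the convex hull of the $\mathbf s^n$. For $x\in B(P^m,\varrho)$ and $u=x-\mathbf s^m/\beta$,

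$$\begin{aligned}\psi_m(u)-\psi_n(u)&=\mathcal D_{mn}-\tfrac\nu2\|y^m-y^n\|^2+\langle\mathbf s^m-\mathbf s^n,x-P^m\rangle-\frac{\|\mathbf s^m-\mathbf s^n\|^2}{2\beta}\\&\ge\alpha\Delta^2\big(\tfrac12-\tfrac18-\tfrac14-\tfrac18\big)=0 .\end{aligned}$$

So this $u$ attains the minimum, and $\nabla f(x)=\nu x+\mathbf s^m$. Items 4 and 5 follow. □

*Proof of Theorem 5.* Let $J=\lfloor1/p\rfloor$, and let $\ell$ be the largest integer with $C_0N^2\ell^3\le J$, where $C_0$ is a large absolute constant. By rescaling, we may take $L=20/\nu$. Set $\eta=\sqrt{\alpha N/\gamma}$, so that $\zeta=\gamma\eta$.

The inequality $\eta\le\nu N/36$ holds once $\gamma L$ exceeds a constant times $\ell^3/N=O(\sqrt p\log^{9/2}(1/p))$. It therefore holds for small $p$.

**The problem.** Take $f$ from Lemma 6. Choose $w$ with $\langle w,y^{N/2-1}-y^0\rangle=-3\eta$ and $\|w\|\le18\eta/N\le\nu/2$. The functions

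$$f_1=f+z\langle w,y-y^0\rangle,\qquad f_2=f-z\langle w,y-y^0\rangle$$

are $\nu/2$-strongly convex and $10/\nu$-smooth.

The actual variable consists of $J$ *copies* $X_1,\dots,X_J\in\mathbb R^{d_0}$, where $d_0=6\ell+1$. We denote their mean by $x$. Worker $i$ holds

$$Jf_i(x)+\tfrac\nu2\sum_c\|X_c-x\|^2,$$

which has the same two constants. All copies start at $P^0$, for both workers.

**The masks.** We repeat phases $n=1,\dots,N$ periodically. Phase $n$ has $T$ rounds, in which both workers send $S_n$ in all copies. Just before phase $N/2$, we insert one round in which only worker 1 sends $z$ in all copies.

In addition, at every round one copy is drawn uniformly, and all its coordinates are added to both masks. Assumption 2 thus holds.

Let $\epsilon=\varrho/(7\sqrt{d_0})$, and let $T$ be minimal with $(1-\gamma\nu)^{T-1}(A+\zeta+\varrho)\le\epsilon$. Then $\gamma T=O(\ell^2)$.

**The effect of exploration.** The induction below keeps $\|x\|=O(N)$. So there is $\Gamma=O(N)$ bounding $\nu\|P^0\|$ and $\|\nabla f_i(x)-\nu x\|_\infty$ along the run.

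For a coordinate of a copy with value $v$, a refreshed entry is within $\gamma\Gamma$ of $(1-\gamma\nu)v$. By induction, all entries are at most $\Gamma/\nu$ in absolute value, a refreshed entry is within $2\gamma\Gamma$ of $v$, and the two workers' entries differ by at most $4\gamma\Gamma$. One refresh thus changes an entry by at most $4\gamma\Gamma$.

On a scheduled coordinate, the mean of a worker's entries follows (2) exactly. On an unscheduled one, its total drift over a period is at most $4\gamma\Gamma(NT+1)/J$. This is at most $\epsilon$ by the choice of $C_0$.

**The cycle.** We claim that throughout phase $n$:

- each $y$-coordinate of $x$ outside $S_n$ is within $2\epsilon$ of that of $P^n$;
- $|z-z^n|\le5\sqrt{d_0}\,\epsilon$ if $z\notin S_n$.

Given the claim, replacing the coordinates of $x$ in $S_n$ by those of $P^n$ yields a point of $B(P^n,\varrho)$. By items 4 and 5, this point minimizes $f$ over these coordinates. Each round therefore contracts their error by $1-\gamma\nu$, and the error is at most $\epsilon$ after $T-1$ rounds.

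With the drift bound and items 2 and 3, this propagates the claim for all $y$-coordinates. It also gives $|z|\le2\epsilon$ until the inserted round.

It remains to examine that round. Worker 2 last sent $z$ in all copies at the end of phase $N$, or still has its initial entries. Up to drift, its mean entry is within $\epsilon+\gamma\|w\|\cdot2\sqrt{d_0}\,\epsilon$ of zero. So it is at most $2\epsilon+2\sqrt{d_0}\,\epsilon$ in absolute value. The new mean entry of worker 1 is

$$z-\gamma\big(\eta+\nu z-3\eta+\langle w,y-y^{N/2-1}\rangle\big),$$

which is within the same amount of $2\zeta$. Their average, with the later drift, stays within $3\epsilon+2\sqrt{d_0}\,\epsilon$ of $\zeta$. This proves the claim.

The mean thus visits the disjoint closed balls $B(P^0,\varrho)$ and $B(P^{N/2-1},\varrho)$ infinitely often. □

## 5 Limits of support adaptation for $\ell_1$-regularized problems

The support rule neglects a coordinate only when it is zero, so one could hope that it retains the stepsize of uniform sampling. It does not.

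**Theorem 7 (No fixed stepsize is safe).** *For all $\gamma,L>0$ there are $\mu,p_0>0$ with the following property. For each $p\in(0,p_0]$ there are $c>0$ and a deterministic periodic schedule for four workers of equal weight such that, for infinitely many $d$, some $\ell_1$-regularized problem satisfying Assumption 1 and some starting point give, under the support rule,*

$$\mathbb P\Big[F(x^k)-F^\star\ge\tfrac12\big(F(x^0)-F^\star\big)>0\ \text{ for all }k\le e^{cd}\Big]\ge1-e^{-cd}.$$

The idea is that a worker delivering many times in a row refreshes nearly all its entries, and so can reactivate zero coordinates. We use this to move the support around a ring, downhill at each step. Twice per turn, a reactivation based on outdated entries restores the objective value that was lost.

*Proof.* By scaling the objective down, it suffices to treat $L=10$ and all sufficiently small $\gamma$. Put $\theta=\gamma^3$ and $h=1/40$. We choose

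$$1/N,\quad\delta,\quad1/R,\quad\mu,\quad\eta,\quad1/T,\quad\epsilon,\quad p$$

in this order, each small enough in terms of $\gamma$ and the preceding ones. The notation $O(\cdot)$ hides absolute constants, and $o(1)$ tends to zero with $\epsilon$, uniformly in $p$ and $d$.

**Step 1: a small problem.** Let $x=(y,z_1,z_2)$, with $y$ indexed by $\mathbb Z/2N\mathbb Z$, and write $Y=y/R$. For $|n|\le N$, let $\vartheta_n=\frac\pi6(1+|n|/N)$ and $a^n=(\cos\vartheta_n,\sin\vartheta_n)$. Put $(a_1,a_2)=\sum_nY_na^n$ and $\Sigma=\sum_nY_n$.

Let $H'$ equal $0$ up to $0.3$, equal $h$ from $0.4$ on, and be linear in between. Define

$$Q=(\Sigma-1)^2+a_1^2+a_2^2+z_1^2+z_2^2+z_1z_2-\theta(z_1a_2+z_2a_1),$$

$$f_1=H(a_1-z_1),\qquad f_2=H(a_2-z_2),$$

$$f_3=\tfrac12\sum_n\big(\delta(4Y_{n-1}-1)-y_n\big)_+^2,\qquad f_4=Q-f_1-f_2 .$$

All four functions are convex. For $f_4$, note that in the variables $(a,z)$ the Hessian of $Q-(\Sigma-1)^2$ is at least $1-\theta$, while that of $f_1+f_2$ is at most $1/2$.

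Consider the cycle of $2N+2$ pairs

$$(n,b)=(0,1),(1,1),\dots,(N,1),(N,2),(N+1,2),\dots,(2N,2).$$

Let $P_{n,b}$ minimize $\Phi=Q+f_3+2\mu\|x\|^2$ among nonnegative points supported on $\{y_n,z_b\}$. We claim that

$$\partial_{y_{n-1}}\Phi(P_{n,b})>0\quad\text{whenever }(n-1,b)\text{ precedes }(n,b). \tag{13}$$

Take $b=1$; the other case is symmetric. Suppose first that $\delta=\mu=0$, and let $q(a,a')=a_1a_1'+(1-\theta^2/4)a_2a_2'$. Then $z_1=\theta a_2/2$ and $Y_n=1/(1+q(a^n,a^n))=\frac12+O(\theta^2)$. With $\varsigma=\pi/(6N)$,

$$\frac{\partial\Phi}{\partial Y_{n-1}}=2Y_n\,q(a^n,a^{n-1}-a^n)\ge2Y_n\Big(\frac{\theta^2\varsigma}{16}-\frac{\varsigma^2}2\Big)>0 .$$

By continuity, (13) persists, and these values change as little as we wish, when $\delta$ and $\mu R^2$ are small.

**Step 2: replication.** Replace each coordinate $g$ by a *group* of $J$ scalar copies $X_{g,c}$. Thus $d=(2N+2)J$, and $x$ now denotes the vector of group means. Set

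$$\mathbf f_i(X)=Jf_i(x)+\tfrac\mu2\|X\|^2+\tfrac12\sum_{g,c}\kappa_{ig}(X_{g,c}-x_g)^2 .$$

Here $\kappa_{4g}=2$ for all $g$, $\kappa_{1z_1}=\kappa_{2z_2}=1$, and the other coefficients are zero. These functions are $\mu$-strongly convex and $10$-smooth.

Worker $i$ holds $\mathbf f_i(X)-\sum_{g,c}X_{g,c}$, and $r=\|\cdot\|_1$. On the nonnegative orthant, $4F/J=\sum_i\mathbf f_i/J\ge\Phi(x)$.

Subtract $\gamma$ from every stored entry. As long as the shifted entries exceed $-2\gamma$, the value of a copy is the positive part of the average of its four entries. If worker $i$ read the value $v\ge0$ and the means $x$, it writes

$$(1-\gamma\mu-\gamma\kappa_{ig})\,v+\gamma\phi_{ig},\qquad\phi_{ig}=\kappa_{ig}x_g-\partial_gf_i(x). \tag{14}$$

Write $b'=3-b$. When $\Sigma$ and $z$ are $O(1)$, the total forces $\phi_g=\sum_i\phi_{ig}$ are

$$\phi_{z_b}=z_b-z_{b'}+\theta a_{b'},\qquad\phi_{y_n}=2y_n+\big(\delta(4Y_{n-1}-1)-y_n\big)_++O(1/R). \tag{15}$$

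**Step 3: the schedule.** There is one *stage* for each pair $(n,b)$ of the cycle. It consists of a *burst*, in which one worker delivers $2\lceil p^{-2}\rceil$ times in a row, followed by $T$ rounds.

- If the stage changes $n$, worker 3 bursts, and we say that the stage *activates* $y_n$.
- If the stage changes $b$, worker $b$ bursts, and the stage activates $z_b$.

We start with the $T$ rounds of stage $(0,1)$, all entries being given by $P_{0,1}$.

Attach independent Bernoulli($p$) coins to each message and copy, so that a mask is the support together with the successful coins. A copy is *regular* in a stage if its coins fail for all messages delivered in the rounds, and succeed at least once in each half of the burst.

A copy is *good* if it has been regular in every stage since, and including, the last activation of its group, or since the start. In a stage that activates its group, a regular copy that was good just before is called *old*.

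The probability that a copy is irregular in one of $2N+3$ consecutive stages tends to zero with $p$, so we can make it at most $\epsilon/2$. By Hoeffding's inequality and a union bound, the following holds with probability $1-e^{-cd}$, for some $c>0$ and all large $J$. Up to time $e^{cd}$, all but $\epsilon J$ copies of each group are good, and all but $\epsilon J$ are old at each activation. From now on we argue deterministically on this event.

**Step 4: the invariants.** We prove two statements by induction on time.

**(M)** At all times, $|\Sigma-\frac12|\le0.02$, and all $Y_n$ but two consecutive ones are $o(1)$. For each $b$ we have $z_b\le\gamma$, and either $z_b\le2\theta$ or $a_{b'}\le0.3$.

**(E)** At the end of stage $(n,b)$, with $P=P_{n,b}$:

- Good copies of $g\in\{y_n,z_b\}$ are within $\eta$ of $P_g$. Their stored and pending entries at worker $i$ are within $\eta$ of $P_g-\gamma(\partial_gf_i(P)+\mu P_g)$.
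- All other good copies are zero, with a nonnegative entry at worker 3. For those of $z_{b'}$, all entries are at least $-\gamma^2$.

While (M) holds, (14) gives the following bounds for *every* copy.

**(B1)** All entries are bounded by a constant depending only on $R$ and $\mu$.

**(B2)** Entries of $y_n$ are at least $-O(\gamma/R)$. At worker $b\in\{1,2\}$ they are at least $-\gamma ha^n_b/R$.

**(B3)** Entries of $z_b$ are nonnegative at workers 1, 2 and 3. At worker 4 they are at least $-\gamma(h+2\theta)$, because $\phi_{4z_b}=-z_{b'}+\theta a_{b'}-H'(a_b-z_b)$.

In particular, entries exceed $-2\gamma$. By (B1), the exceptional copies affect the means, $F/J$ and distances divided by $\sqrt J$ only by $o(1)$.

**Step 5: a stage from $(n-1,b)$ to $(n,b)$.** Consider first the burst and the first round, in which the other workers deliver their pending messages. By (E) and (14), good copies of $z_b$ stay within $O(\eta)$ of their values, and those of $y_{n-1}$ within $O(\gamma\delta)$.

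On every group other than $y_{n-1}$ and $y_n$, the force of worker 3 is exactly zero. For a good zero copy, it replaces a nonnegative entry by $0$, so this copy stays zero.

On $y_n$, the force of worker 3 lies in $[\delta/2,2\delta]$ as long as $y_n\le2\gamma\delta$. For an old copy, the other three entries have a nonpositive sum. Its value is then at most $(v+2\gamma\delta)/4$, where $v$ is an earlier value, and so it stays below $\gamma\delta$. This maintains $y_n\le2\gamma\delta$.

Every regular copy of $y_n$ receives an entry at least $\gamma\delta/2$. By (B2) it becomes positive, *whatever its past*.

In the remaining rounds, all workers have read the same point. A regular copy makes a projected gradient step if it is positive, and stays zero otherwise. So $4F/J$ increases by at most $o(1)$, starting from a value at most $\frac12+O(\gamma)$. Only $Y_{n-1}$ and $Y_n$ are not $o(1)$, whence

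$$4F/J\ge Q\ge(\Sigma-1)^2+(1-\gamma)\Sigma^2-o(1). \tag{16}$$

It follows that $|\Sigma-\frac12|=O(\sqrt\gamma)$. Positive good copies of $z_b$ obey

$$v\leftarrow\big((1-\gamma\mu-\tfrac34\gamma)\,v+\tfrac\gamma4\phi_{z_b}\big)_+ . \tag{17}$$

By (15), this recursion preserves any common upper bound that is at least $\theta$. Here the bound $\theta$ holds initially, so (M) persists.

The force $\phi_{z_b}$ is positive, as $z_{b'}=o(1)$ and $a_{b'}\ge\Sigma/2$. The force $\phi_{y_n}$ is positive too, since either $Y_n\ge0.1$ or $Y_{n-1}\ge0.35$. Good copies of these two groups therefore stay positive.

Let $\mathbf P$ be the replication of $P_{n,b}$. By (13), the projected gradient step at $\mathbf P$ fixes the groups $y_{n-1},y_n,z_b$. Every good copy that is not updated already agrees with $\mathbf P$. Hence each round satisfies

$$\|X^+-\mathbf P\|\le(1-\gamma\mu)\|X-\mathbf P\|+o(1)\sqrt J .$$

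Taking $T$ large and then $\epsilon$ small, the means are as close as we wish to $P_{n,b}$ during the last $T/2$ rounds. Good copies of $y_n$ and $z_b$ follow scalar contractions with nearly constant forces, which gives the first part of (E).

By (13), the force on $y_{n-1}$ is then negative and bounded away from zero, so all its good copies reach zero. A copy can reach zero only when this force is negative. By (15), this requires $Y_{n-1}<1/4$, and then the entry written by worker 3 is nonnegative. This completes (E). The same argument covers the initial $T$ rounds.

**Step 6: a stage from $(2N,2)$ to $(0,1)$.** The stage from $(N,1)$ to $(N,2)$ is symmetric.

During the burst and the first round, $a_1$ is close to $\sqrt3/4>0.43$. So $H'(a_1-z_1)=h$ as long as $z_1\le\gamma$, and good copies of $y_0$ and $z_2$ move by $O(\eta)$. For zero copies of any $y_n$, worker 1 writes the smallest value allowed by (B2). The good ones thus stay zero.

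On $z_1$, the force of worker 1 is $z_1+h$. For an old copy, (E) shows that the other three entries have a sum in $[-3\gamma^2,\gamma^2]$. Its value therefore stays below $\gamma/2$, and is at least $(\gamma h-3\gamma^2)/4$ once refreshed.

Consequently $z_1\ge\gamma h/5$ from the middle of the burst through the first round. In the second half of the burst, every regular copy of $z_1$ receives an entry at least $\gamma h+\gamma^2h/5$. As $\theta=\gamma^3$, (B3) shows that it becomes positive, again whatever its past.

In the second round, good copies of $z_2$ have value at most $\theta$ and feel a force at most $3\theta-\gamma h/5$. By (17) they all drop to zero. Since $a_2\le0.3$, we have $\phi_{4z_2}\ge-\gamma$, so their entries satisfy (E).

The rest of the stage is as in Step 5. The value $4F/J$ starts at most $\frac12+O(\gamma)$, and (16) controls $\Sigma$. Recursion (17) keeps the old copies of $z_1$ below $\gamma/2$. Moreover $a_2\le\Sigma/2+o(1)<0.3$, so (M) holds.

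The forces on $y_0$ and $z_1$ remain positive, and the iterates contract to the replication of $P_{0,1}$. This gives (E) and closes the induction.

**Step 7: conclusion.** By (M), inequality (16) holds at all times, so $4F(x^k)/J\ge\frac12-O(\gamma)$. Initially, $4F(x^0)/J\le\frac12+O(\gamma)$.

On the other hand, the point with $Y_0=Y_N=\frac14$ and all other coordinates zero gives

$$4F^\star/J\le\tfrac14+\tfrac14\cos^2(\pi/12)+O(\mu R^2)<0.49 .$$

For small $\gamma$, the initial error is therefore never halved. □

## 6 Conclusion

We determined, up to logarithmic factors, the stepsize with which sparsified model averaging tolerates all adaptive masks: it is $\sqrt p/L$, against $1/L$ for uniform masks. This gives a guarantee for the support rule without damping or reconditioning. We also showed that this rule cannot keep a stepsize independent of $p$ without some safeguard, such as those of [1, 2].

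Three points remain open:

- The exact threshold of the support rule may be larger than $\sqrt p/L$.
- We do not know whether the term $\Lambda$ and the dependence on the weights in Theorem 1 are needed.
- Our counterexamples use nonquadratic losses and simultaneous deliveries, and we have not removed either feature.
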